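# A NEAREST-POINT PROOF OF M-STATIONARITY FOR DISJUNCTIVE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth programs whose constraint function must take values in a finite union of convex polyhedra. Flegel, Kanzow and Outrata showed that a local minimizer of such a program is M-stationary if it satisfies a generalized Guignard constraint qualification. We give a short, self-contained proof of their theorem. The multiplier is a rescaled shortest vector between an affine set of descent directions and the contingent cone of the union. No error bound, normal cone calculus, Farkas lemma or existence theorem for quadratic programs is invoked. The same argument gives the known M-stationarity conditions for complementarity constraints under MPEC-GCQ.

**Key Words.** disjunctive programs, M-stationarity, Guignard constraint qualification, nearest points, mathematical programs with equilibrium constraints.

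## 1 Introduction

Many constraints in optimization offer a choice among finitely many alternatives. Complementarity constraints, which appear in mathematical programs with equilibrium constraints (MPECs), are the best known example. Their minimizers can fail the classical KKT conditions even when all data are affine, and M-stationarity is a standard substitute.

The basic result is due to Flegel, Kanzow and Outrata [3, Theorem 3.1]. For smooth data and a finite union of convex polyhedra, local minimizers are M-stationary under the generalized Guignard constraint qualification (GGCQ). Their proof linearizes the program, obtains calmness of the linearized constraints from Robinson's theorem [9], and applies a calculus rule for limiting normals. For MPECs, see also [2] and, under an Abadie-type assumption, [13].

Two later approaches are closest to ours. Harder [7] gave an elementary proof for complementarity constraints. He finds a multiplier for every branch by Farkas' lemma and combines these multipliers by a min-max argument, leaving other disjunctive programs for future work. Benko and Gfrerer [1] introduced an auxiliary quadratic program whose solutions supply M-stationary multipliers for general disjunctive programs; see also Gfrerer [6, Section 4]. On that route one must first prove that the auxiliary program is bounded below, and then that it has a solution.

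We normalize the rate of descent, which turns the auxiliary program into a distance problem. The question of boundedness disappears, and a solution is just a nearest point in a closed set. The use of nearest points is classical: it underlies the usual geometric proof of Farkas' lemma and Mordukhovich's method of metric approximations [8]. The theorems below are known, and our contribution is the shorter proof.

Section 2 contains the definitions and two standard facts about polyhedra, with proofs. The main theorem is proved in Section 3, and MPECs are treated in Section 4. Section 5 compares the argument with its predecessors.

Throughout, $\|\cdot\|$ is the Euclidean norm. Gradients are columns, and $\nabla F(z)$ is the Jacobian of a vector function $F$. We write $x_\omega$ for the subvector of $x$ indexed by $\omega$, and $K^\circ:=\{v\mid v^Tw\le 0\ \forall w\in K\}$ for the polar of $K$. A convex polyhedron is the solution set of finitely many nonstrict linear inequalities. It is a convex polyhedral cone if the inequalities are homogeneous.

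## 2 Preliminaries

For a closed set $S$ and $u\in S$, the *contingent cone*, the *Fréchet normal cone* and the *limiting normal cone* are

$$
\begin{aligned}
T_S(u)&:=\{d\mid \exists\,\tau_j\searrow 0,\ d^j\to d:\ u+\tau_jd^j\in S\},\\
\hat N_S(u)&:=T_S(u)^\circ,\\
N_S(u)&:=\{\lambda\mid \exists\,u^j\to u,\ \lambda^j\to\lambda:\ u^j\in S,\ \lambda^j\in\hat N_S(u^j)\}.
\end{aligned}
$$

If $u$ is a local minimizer of a differentiable function $\varphi$ on $S$, then

$$
-\nabla\varphi(u)\in\hat N_S(u), \tag{1}
$$

as one sees by passing to the limit in $(\varphi(u+\tau_jd^j)-\varphi(u))/\tau_j\ge0$.

The program under study is

$$
\begin{array}{ll}\text{minimize}&f(z)\\ \text{subject to}&F(z)\in\Lambda:=\Lambda_1\cup\dots\cup\Lambda_k,\end{array} \tag{2}
$$

with continuously differentiable $f:\mathbb R^n\to\mathbb R$ and $F:\mathbb R^n\to\mathbb R^m$, and convex polyhedra $\Lambda_i\subseteq\mathbb R^m$. The following notions are those of [3].

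**Definition 2.1** *A feasible point $\hat z$ of (2)*

*(a) is* M-stationary *if $\nabla f(\hat z)+\nabla F(\hat z)^T\lambda=0$ for some $\lambda\in N_\Lambda(F(\hat z))$;*

*(b) satisfies* GGCQ *if $\hat N_{F^{-1}(\Lambda)}(\hat z)=L(\hat z)^\circ$, where*

$$
L(\hat z):=\{d\in\mathbb R^n\mid \nabla F(\hat z)d\in T_\Lambda(F(\hat z))\}.
$$

The first fact we need is Fourier–Motzkin elimination; see, e.g., [11, Section 12.2].

**Lemma 2.2** *A linear image of a convex polyhedron is a convex polyhedron, and hence closed.*

**Proof.** The image of $P$ under a matrix $B$ arises from the convex polyhedron $\{(w,x)\mid x\in P,\ w=Bx\}$ by deleting the coordinates of $x$ one at a time. It therefore suffices to eliminate one scalar $t$ from a finite system of linear inequalities in $(v,t)$. After scaling, these read $a_i(v)\le t$, $t\le b_j(v)$ or $e_l(v)\le0$, with affine functions $a_i,b_j,e_l$. A suitable $t$ exists exactly when $a_i(v)\le b_j(v)$ for all $i,j$ and $e_l(v)\le 0$ for all $l$. This is a finite linear system in $v$. □

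The second fact expresses that $\Lambda$ is locally a translated cone; cf. [10, 6.47] and [5, Lemma 2.2].

**Lemma 2.3** *Let $\Lambda$ be as in (2) and $u\in\Lambda$. Then $T_\Lambda(u)$ is a finite union of convex polyhedral cones, and*

$$
\hat N_{T_\Lambda(u)}(y)\subseteq N_\Lambda(u)\qquad\text{for all }y\in T_\Lambda(u).
$$

**Proof.** Discard the sets $\Lambda_i$ that do not contain $u$. In the remaining ones, discard the inequalities that are strict at $u$. This does not change $\Lambda$ near $u$, and it leaves a set $u+K$, where $K$ is a finite union of convex polyhedral cones. Since $K$ is a closed cone, $T_\Lambda(u)=T_K(0)=K$.

For $y\in K$ and all small $t>0$, we have $T_\Lambda(u+ty)=T_K(ty)=T_K(y)$, the last equality because $tK=K$. Taking polars gives $\hat N_K(y)=\hat N_\Lambda(u+ty)$. Now let $t\searrow0$. □

## 3 The Disjunctive Program

The multiplier is constructed in the next lemma.

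**Lemma 3.1** *Let $K\subseteq\mathbb R^m$ be a nonempty finite union of convex polyhedral cones, and let $A\in\mathbb R^{m\times n}$ and $c\in\mathbb R^n$ satisfy*

$$
Ad\in K\ \Longrightarrow\ c^Td\ge0. \tag{3}
$$

*Then there are $\bar y\in K$ and $\lambda\in\hat N_K(\bar y)$ with $c+A^T\lambda=0$.*

**Proof.** If $c=0$, take $\bar y=\lambda=0$. Otherwise, consider the distance problem

$$
\begin{array}{ll}\text{minimize}&\tfrac12\|Ad-y\|^2\\ \text{subject to}&c^Td=-1,\quad y\in K.\end{array} \tag{4}
$$

Its feasible set is a nonempty finite union of convex polyhedra. By Lemma 2.2, the corresponding vectors $Ad-y$ form a closed set, so there is a shortest one, $r=A\bar d-\bar y$. By (3), $r\ne0$.

Minimality with respect to $y$ and with respect to $d$ gives, by (1),

$$
r\in\hat N_K(\bar y)\qquad\text{and}\qquad A^Tr=-\mu c\quad\text{for some }\mu\in\mathbb R.
$$

Since $K$ is a cone, $\pm\bar y\in T_K(\bar y)$, and so $r^T\bar y=0$. Therefore

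$$
\mu=-\mu c^T\bar d=r^TA\bar d=r^T(r+\bar y)=\|r\|^2>0,
$$

and $\lambda:=r/\mu$ has the required properties. □

This yields [3, Theorem 3.1] under its original assumptions.

**Theorem 3.2** *Every local minimizer $\hat z$ of (2) that satisfies GGCQ is M-stationary.*

**Proof.** Put $c:=\nabla f(\hat z)$, $A:=\nabla F(\hat z)$ and $K:=T_\Lambda(F(\hat z))$. By (1) and GGCQ, $-c\in L(\hat z)^\circ$, which is (3). Lemmas 2.3 and 3.1 now give $\bar y\in K$ and $\lambda\in\hat N_K(\bar y)\subseteq N_\Lambda(F(\hat z))$ with $c+A^T\lambda=0$. □

We illustrate the construction with a program from [12], also discussed in [3, Example 3.2].

**Example 3.3** Let $f(z)=-z_2$ and $F(z)=(z_1,z_2,z_1-z_2)$, and let $\Lambda$ be the union of the rays $\mathbb R_+(1,0,0)$ and $\mathbb R_+(0,1,0)$. The only feasible point is $\hat z=0$, and $K=\Lambda$.

The vectors $Ad$ with $c^Td=-1$ form the line $\{(s,1,s-1)\mid s\in\mathbb R\}$. Its squared distance is $1$ from the first ray and $\tfrac12$ from the second. Hence

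$$
\bar y=(0,1,0),\qquad r=(\tfrac12,0,-\tfrac12),\qquad \lambda=(1,0,-1),
$$

and indeed $A^T\lambda=(0,1)=-c$. The vector $\lambda$ is a Fréchet normal to $\Lambda$ at $t\bar y$ for every $t>0$, but not at $t=0$. This shows how the limiting normal cone enters the conclusion.

## 4 Application to MPECs

Let $f$, $g$, $h$, $G$ and $H$ be continuously differentiable on $\mathbb R^n$, and consider

$$
\begin{array}{ll}\text{minimize}&f(z)\\ \text{subject to}&g(z)\le0,\quad h(z)=0,\\ &G(z)\ge0,\quad H(z)\ge0,\quad G(z)^TH(z)=0.\end{array} \tag{5}
$$

Denote the feasible set by $\mathcal Z$. For $\hat z\in\mathcal Z$, put

$$
\begin{aligned}
\mathcal I_g&:=\{i\mid g_i(\hat z)=0\}, & \alpha&:=\{i\mid G_i(\hat z)=0<H_i(\hat z)\},\\
\beta&:=\{i\mid G_i(\hat z)=0=H_i(\hat z)\}, & \gamma&:=\{i\mid G_i(\hat z)>0=H_i(\hat z)\}.
\end{aligned}
$$

Let $A$ be the Jacobian at $\hat z$ of $\big(g_{\mathcal I_g},\,h,\,G_\alpha,\,H_\gamma,\,(G_i,H_i)_{i\in\beta}\big)$, and let

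$$
K:=\mathbb R_-^{|\mathcal I_g|}\times\{0\}\times\{0\}\times\{0\}\times\mathcal C^{|\beta|},\qquad \mathcal C:=\{(a,b)\in\mathbb R^2_+\mid ab=0\}.
$$

The MPEC-linearized tangent cone is $\mathcal T^{lin}_{\rm MPEC}(\hat z)=\{d\mid Ad\in K\}$, and *MPEC-GCQ* is the condition $T_{\mathcal Z}(\hat z)^\circ=\mathcal T^{lin}_{\rm MPEC}(\hat z)^\circ$. We can read off [3, Theorem 4.3] from Lemma 3.1 without using limiting normals.

**Theorem 4.1** *If a local minimizer $\hat z$ of (5) satisfies MPEC-GCQ, then there are multipliers $\lambda^g,\lambda^h,\lambda^G,\lambda^H$ with*

$$
\begin{gathered}
\nabla f(\hat z)+\nabla g(\hat z)^T\lambda^g+\nabla h(\hat z)^T\lambda^h-\nabla G(\hat z)^T\lambda^G-\nabla H(\hat z)^T\lambda^H=0,\\
\lambda^g\ge0,\qquad g(\hat z)^T\lambda^g=0,\qquad \lambda^G_\gamma=0,\qquad\lambda^H_\alpha=0,\\
(\lambda_i^G>0\text{ and }\lambda_i^H>0)\quad\text{or}\quad\lambda_i^G\lambda_i^H=0\qquad\text{for each }i\in\beta.
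\end{gathered}
$$

**Proof.** The set $K$ is a finite union of convex polyhedral cones. By (1) and MPEC-GCQ, condition (3) holds for $c=\nabla f(\hat z)$. Take $\bar y$ and $\lambda$ from Lemma 3.1, write

$$
\lambda=\big(\lambda^g_{\mathcal I_g},\ \lambda^h,\ -\lambda^G_\alpha,\ -\lambda^H_\gamma,\ (-\lambda^G_i,-\lambda^H_i)_{i\in\beta}\big),
$$

and set all remaining multipliers to zero. Only $\lambda^g\ge0$ and the condition on $\beta$ are left to check.

We have $\lambda^Te\le0$ whenever $\bar y+te\in K$ for all small $t>0$. Decreasing a coordinate of $\bar y$ in the first block shows that $\lambda^g\ge0$. For $i\in\beta$, let $(a,b)\in\mathcal C$ be the corresponding block of $\bar y$.

- If $a>0$, then $a$ can move in both directions, so $\lambda_i^G=0$.
- If $b>0$, then likewise $\lambda_i^H=0$.
- If $a=b=0$, then either coordinate can be increased alone, so $\lambda_i^G\ge0$ and $\lambda_i^H\ge0$.

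The condition on $\beta$ holds in each case. □

## 5 Final Remarks

We close by listing what the proof saves. Compared with [3], it dispenses with Robinson's theorem and the calmness-based rule for limiting normals. Compared with [7], it needs neither the branch multipliers nor the lemma that combines them, and it covers every finite union of convex polyhedra.

The nearest predecessor is the program of Benko and Gfrerer [1], which in our notation reads

$$
\text{minimize}\quad c^Td+\tfrac12\|v\|^2\qquad\text{subject to}\quad Ad+v\in K. \tag{6}
$$

If (3) holds and $c\ne0$, the global solutions of (4) and (6) correspond by scaling, with $y=Ad+v$. Indeed, along the ray through a feasible point $(d,y)$ of (4), the least value of (6) is $-1/(2\|Ad-y\|^2)$. Thus our multiplier is also produced by (6).

The difference lies in proving that it exists. A lower bound for (6) is derived in [6, Lemma 8] from metric subregularity of the linearized constraints, which for unions of polyhedra is Robinson's theorem. Farkas' lemma, applied to each piece of $K$, would also serve. Attainment of the infimum then takes a further argument, such as the Frank–Wolfe theorem [4]. In (4), both steps are replaced by the closedness statement of Lemma 2.2. Moreover, $d$ and $y$ are constrained separately, so the optimality conditions follow from (1) alone.

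Finally, for $K=\mathbb R^m_-$, Lemma 3.1 contains Farkas' lemma, since every Fréchet normal to $\mathbb R^m_-$ is nonnegative. The disjunctive theorem thus follows from the same two ingredients as the geometric proof of that special case: a closed linear image and a nearest point.
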